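# Optimally revealing intentions in General Lotto games, and in Colonel Blotto games with small battlefields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Revealing a plan to an adversary is known to help in some resource allocation games. We determine which strategy a player should announce, and what it gains, in the two-player General Lotto game with any number of battlefields, any budgets, and any positive, commonly known valuations. A player who commits to a randomized strategy can induce exactly the vectors of winning probabilities that satisfy one explicit convex inequality. This gives a formula for the optimal payoff. That payoff strictly exceeds the player's payoff in every Nash and correlated equilibrium if and only if the players' valuations are not proportional, and the ratio to the best Nash payoff is unbounded. Commitment to randomness is not needed to obtain a strict gain over Nash play. By posting only a budget and a ceiling for each battlefield, a player can guarantee arbitrarily close to the optimal payoff if it is the stronger player, and to at least half of it otherwise. Finally, the same outcomes are inducible in the Colonel Blotto game, where budgets bind on every draw, provided that each battlefield carries a sufficiently small share of the opponent's value.

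## I. Introduction

Equilibrium analysis of competitive resource allocation teaches a player to be unpredictable. Paarporn, Chandan, Kovenock, Alizadeh and Marden [1], building on [2], asked whether a player can instead profit from revealing its intentions. In their model, one player publicly places fixed amounts on some battlefields. The opponent matches or withdraws on each, and a General Lotto game is played on the rest.

They showed that with symmetric valuations, only the stronger player can gain. With asymmetric valuations, they studied a family of two-battlefield games and found that the weaker player can gain too. The reported gains over the best equilibrium were typically at most one percent, and they suggested that gains should persist in more general games.

Their work raises three questions. In which games does revelation help? What is the best thing to reveal? How much is it worth? This paper answers them for General Lotto games by optimizing over all strategies that a player could announce. It then examines how much of the answer survives when commitments must be deterministic, or when budgets are hard.

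### A. Background on General Lotto games

Players $A$ and $B$ compete over battlefields $j=1,\dots,n$. Their valuations $a_j>0$ and $b_j>0$ are common knowledge and are normalized so that $\sum_j a_j=\sum_j b_j=1$. Valuations are therefore proportional exactly when $a=b$. Write $\rho_j=b_j/a_j$. Player $A$ has budget $1$ and player $B$ has budget $\gamma>0$. We call $B$ *stronger* if $\gamma\ge1$ and *weaker* otherwise.

Strategies are laws of independent random allocations $X$ (for $A$) and $Z$ (for $B$) in $\mathbb R_+^n$. In the *General Lotto game* they must satisfy
$$\mathbb E\sum_j X_j\le 1,\qquad \mathbb E\sum_j Z_j\le\gamma .$$
In the *Colonel Blotto game* the two sums must respect the budgets almost surely.

The larger allocation wins each battlefield. Ties go to $A$, as in the matching stage of [1]. The *outcome* is the vector $w$ with $w_j=\mathbb P(Z_j>X_j)$. Player $B$ receives $b\cdot w$. Player $A$ receives $1-a\cdot w$, and we call $a\cdot w$ its *loss*. The simultaneous-move General Lotto game is the *nominal game*.

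Throughout, $s=\min\{\gamma,1\}$ and
$$L(u)=\max_{q\in[0,1]}\Big(q-\frac{q^2}{2u}\Big)=\begin{cases}u/2,&0<u\le1,\\[2pt] 1-\dfrac1{2u},&u\ge1.\end{cases}$$
When $a=b$, the nominal equilibrium payoff of $B$ is $L(\gamma)$ [3], [4]. We write $M(p,\ell)$ for the law that is uniform on $[0,\ell]$ with probability $p$ and equals zero otherwise.

### B. Two models of revealed intentions

**Announcements.** Player $B$ publicly commits to a strategy. Player $A$ sees the law of $Z$, but not the draw, and plays a best response. An outcome is *inducible* if it results from some announcement and some best response. Let $V$ be the largest payoff to $B$ over the inducible outcomes of the General Lotto game. We will see that $V$ does not depend on $A$ choosing favorably among its best responses.

**Budgets and ceilings.** Player $B$ publicly posts a budget $z_j>0$ and a ceiling $\ell_j>0$ for each battlefield, with $\sum_j z_j\le\gamma$. The players then move simultaneously. Player $B$ may use any strategy with $\mathbb EZ_j\le z_j$ and $Z_j\le\ell_j$ for all $j$, and $A$ may use any General Lotto strategy. We say that $B$ *guarantees* a payoff if the resulting game has a Nash equilibrium and every Nash equilibrium gives $B$ at least that payoff. Let $V^\circ$ be the supremum of the payoffs that $B$ can guarantee.

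The three-stage protocol of [1] is not a special case of either model, because it also requires $A$ to answer deterministically and in public. We do not solve that protocol here.

### C. Overview of contributions

**Result 1** (Theorems 2.1–2.3). *In every General Lotto game, the inducible outcomes form the set*
$$\mathcal W=\Big\{w\in[0,1]^n:\ \sum_j a_j\Big(w_j+\frac{(w_j-\gamma)_+^2}{2\gamma}\Big)\le L(\gamma)\Big\},\tag{1}$$
*and*
$$V=\min_{\theta>0}\ \sum_j \max\{b_j,\theta a_j\}\,L\big(\gamma\max\{1,\rho_j/\theta\}\big).\tag{2}$$
*If $a=b$, then $V=L(\gamma)$. Otherwise $V$ strictly exceeds the payoff to $B$ in every Nash or correlated equilibrium of the nominal game.*

The optimal announcement sorts the battlefields by $\rho_j$. Those above a threshold are *prizes*, which $A$ leaves uncontested. Those below it are *decoys*, on which $B$ spends resources and never wins. The decoys absorb the budget of $A$. In one of the games of [1], this raises the payoff of a player with a third of its opponent's budget from $1/6$ to $9/10$.

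**Result 2** (Theorem 3.1). *In every General Lotto game, $V/2\le V^\circ\le V$, and $V^\circ=V$ if $B$ is stronger. If $a\ne b$, then $V^\circ$ strictly exceeds the payoff to $B$ in every Nash equilibrium of the nominal game.*

So any disagreement about relative values gives each player, however weak, a profitable deterministic pre-commitment.

**Result 3** (Theorem 4.1, Proposition 4.1). *In the Colonel Blotto game, the inducible outcomes again form the set $\mathcal W$, provided that $\max_j a_j\le\gamma^2/6$ when $\gamma<1$, or $\max_j a_j\le 1/(2\gamma)$ when $\gamma\ge1$. For a weaker player, the order $\gamma^2$ cannot be improved.*

### D. Related literature

Kovenock and Roberson [3] characterized the equilibria of General Lotto games with asymmetric valuations. We use their device of pricing resources by a Lagrange multiplier. Later work on revelation treats pre-allocated resources [5], signals about a player's budget [6], and partial observation of allocations [7]. A recent survey is [8].

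Commitment to mixed strategies is standard in security games [9]. In finite two-player games, the leader's optimal payoff is computable by linear programming [10] and is at least its payoff in any correlated equilibrium [11]. Sending signals to the follower adds nothing there [12].

The closest work is that of Liu, Ni, Shen, Wang and Zhang [13]. They compute optimal *pure* commitments in the Lottery Blotto game, where each battlefield is shared in proportion to the allocations. They also show that the leader's advantage can be unbounded. Their method relies on a smooth contest rule and a unique best response. To our knowledge, optimal mixed commitments under the winner-take-all rule have not been characterized for asymmetric valuations.

Perchet, Rigollet and Le Gouic [14] turn Lotto equilibria into Blotto equilibria using the joint mixability theorem of Wang and Wang [15]. Bichler and Ghosh [16] give exact samplers for these equilibria. Commitment poses an additional difficulty: a leader might exploit the follower's hard budget to do *better* than in the Lotto game. Ruling this out is the main work of Section IV.

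## II. Announcements in General Lotto games

### A. Primer on nominal equilibria

**Fact 2.1** ([3, Theorem 1], in our notation). *The Nash equilibrium outcomes of the nominal game are the vectors $w_j=L(t_j)$, where $t_j=\rho_j/\sigma$ and $\sigma>0$ solves*
$$\sum_j a_j\min\{t_j,1\}^2=\gamma\sum_j a_j\min\{t_j,1/t_j\}.\tag{3}$$

Ties have probability zero in these equilibria, and the tie-breaking rule does not affect them. If all $t_j\le1$, then (3) shows that $B$ receives $\frac\sigma2\sum_j a_jt_j^2=\gamma/2$.

### B. Inducible outcomes

Let $c(u)=u+(u-\gamma)_+^2/(2\gamma)$ and $C(w)=\sum_j a_jc(w_j)$. Then $\mathcal W$ is the compact convex set of $w\in[0,1]^n$ with $C(w)\le L(\gamma)$.

**Definition 1.** A *plan* is a pair $(p,w)$ with $0\le w_j\le p_j\le1$ and $p_j>0$ for all $j$, such that
$$\sum_j a_jp_j^2\le2\gamma\sum_j a_j(p_j-w_j).\tag{4}$$
Its *price*, *ranges* and *response* are, respectively,
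$$\lambda=\sum_j a_j(p_j-w_j)>0,\qquad \ell_j=\frac{a_jp_j}{\lambda},\qquad x_j=\frac{a_j(p_j-w_j)}{\lambda}.\tag{5}$$

Note that $0\le x_j\le \ell_j$ and $\sum_j x_j=1$.

**Lemma 2.1.** *For $0\le u\le q\le1$,*
$$q^2-2\gamma(q-u)\ \ge\ 2\gamma\big(c(u)-L(\gamma)\big),$$
*with equality if and only if $q=\max\{u,s\}$.*

*Proof.* The left side is strictly convex in $q$, with unconstrained minimizer $\gamma$. Its minimizer on $[u,1]$ is therefore $\max\{u,s\}$. The minimum value is $1-2\gamma+2\gamma u$ if $\gamma\ge1$. If $\gamma<1$, it is $2\gamma u-\gamma^2$ for $u\le\gamma$ and $u^2$ for $u>\gamma$. Each of these equals the right side. ∎

Hence $w\in\mathcal W$ if and only if $p_j=\max\{w_j,s\}$ makes $(p,w)$ a plan. We call this the *canonical plan* of $w$.

**Theorem 2.1.** *In the General Lotto game:*

1. *The set of inducible outcomes is $\mathcal W$.*
2. *For $w\in\mathcal W$ and $\varepsilon\in(0,1)$, some announcement has a unique best response, with outcome $(1-\varepsilon)w$.*
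3. *If $C(w)=L(\gamma)$, then every announcement and best response with outcome $w$ satisfy $Z_j\sim M(p_j,\ell_j)$ and $\mathbb EX_j=x_j$, where $p,\ell,x$ come from the canonical plan of $w$.*

*Proof.* Write $S_j(t)=\mathbb P(Z_j>t)$. The loss of $A$ is $\sum_j a_j\mathbb ES_j(X_j)$.

*Every point of $\mathcal W$ is inducible.* Take a plan $(p,w)$ and announce marginals $M(p_j,\ell_j)$. The expected expenditure is $\sum_j a_jp_j^2/(2\lambda)$, which is at most $\gamma$ by (4). Since $a_jS_j(t)=\lambda(\ell_j-t)_+$, every strategy of $A$ loses at least $\lambda(\sum_j\ell_j-1)$. The pure allocation $x$ attains this bound, and $S_j(x_j)=w_j$.

*Unique responses.* Replace $S_j$ by the survival function
$$S_j^\varepsilon(t)=\frac{\lambda}{a_j}\Big[(1-\varepsilon)(\ell_j-t)_++\varepsilon(x_j-t)_+\Big]\le S_j(t).\tag{6}$$
This does not increase expenditure. With $\mu=(1-\varepsilon/2)\lambda$, the function $a_jS_j^\varepsilon(t)+\mu t$ has the unique minimizer $x_j$ on $[0,\infty)$. Since $x$ exhausts the budget of $A$, it is the unique best response. Its outcome is $S_j^\varepsilon(x_j)=(1-\varepsilon)w_j$.

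*Every inducible outcome lies in $\mathcal W$.* Fix an announcement and a best response $X$ with outcome $w$. Let $\Phi(t)$ be the infimum of the loss of $A$ when its expected expenditure is at most $t$. The function $\Phi$ is convex and nonincreasing, and it tends to zero as $t\to\infty$. Let $-\lambda\le0$ be a subgradient at $t=1$. If $\lambda=0$, then $\Phi(1)=0$, so $w=0\in\mathcal W$.

Suppose $\lambda>0$. Every random allocation $X'$ satisfies
$$\sum_j\mathbb E\big[a_jS_j(X_j')+\lambda X_j'\big]\ge\Phi(1)+\lambda .$$
Taking $X'=X$ shows that $\sum_j\mathbb EX_j=1$ and that $X$ attains equality. Put $q_j=w_j+\lambda\,\mathbb EX_j/a_j$, so that $\sum_j a_j(q_j-w_j)=\lambda$. Replacing $X_j$ alone by a constant $t\ge0$ gives
$$S_j(t)\ge(q_j-\lambda t/a_j)_+ .\tag{7}$$
At $t=0$ this yields $q_j\le1$. Integrating (7) yields $\mathbb EZ_j\ge a_jq_j^2/(2\lambda)$. By Lemma 2.1,
$$2\gamma\big(C(w)-L(\gamma)\big)\le\sum_j a_jq_j^2-2\gamma\lambda\le2\lambda\Big(\sum_j\mathbb EZ_j-\gamma\Big)\le0 .$$
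Thus $w\in\mathcal W$.

If $C(w)=L(\gamma)$, then $w\neq0$, and all these inequalities are equalities. So $q_j=\max\{w_j,s\}$, and (7) is an equality for almost every $t$. By right-continuity it is an equality for every $t$. This proves part 3. ∎

### C. The optimal announcement

**Theorem 2.2.** *The value $V$ is given by (2). If $\theta$ attains the minimum in (2), then $w$ is an optimal outcome if and only if $C(w)=L(\gamma)$ and*
$$w_j=0\ \text{ if }\rho_j<\theta,\qquad w_j\in[0,s]\ \text{ if }\rho_j=\theta,\qquad w_j=\min\{1,\gamma\rho_j/\theta\}\ \text{ if }\rho_j>\theta.\tag{8}$$

*Proof.* Maximizing $b\cdot w$ over $\mathcal W$ is a convex program, and $w=0$ satisfies its constraint strictly. Hence $V=\min_{\theta\ge0}D(\theta)$, where
$$D(\theta)=\sum_j\max_{u\in[0,1]}\big[b_ju+\theta a_j(L(\gamma)-c(u))\big].$$
The all-ones vector is not in $\mathcal W$, so $V<1=D(0)$, and every minimizer is positive. By Lemma 2.1, the $j$th term equals
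$$\max_{0\le u\le q\le1}\Big[(b_j-\theta a_j)u+\theta a_j\Big(q-\frac{q^2}{2\gamma}\Big)\Big]=\max_{q\in[0,1]}\Big[\max\{b_j,\theta a_j\}\,q-\frac{\theta a_jq^2}{2\gamma}\Big].$$
This is the $j$th term of (2).

A point $w$ is optimal exactly when the constraint is tight and each $w_j$ maximizes $\rho_ju-\theta c(u)$ on $[0,1]$. Since $c'(u)=\max\{1,u/\gamma\}$, the maximizers are those in (8). ∎

We next compare $V$ with what non-binding communication can achieve. In a *correlated equilibrium*, the players receive private signals with an arbitrary joint law. Each then chooses a General Lotto strategy that is a best response conditional on its own signal. The allocations are drawn independently given the signals. Nash equilibria are a special case.

**Theorem 2.3.** *If $a=b$, then $V=L(\gamma)$. If $a\ne b$, then every correlated equilibrium of the nominal game gives $B$ strictly less than $V$.*

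*Proof.* Every $w\in\mathcal W$ has $a\cdot w\le L(\gamma)$, and the constant vector with entries $L(\gamma)$ lies in $\mathcal W$. This proves the first claim.

Let $a\ne b$ and fix a correlated equilibrium. Conditional on the signal of $A$, the law of $Z$ is a strategy to which $A$ best responds. The conditional outcome therefore lies in $\mathcal W$, and $B$ receives at most $V$.

Suppose that $B$ receives exactly $V$. Then the conditional outcome is almost surely optimal. Fix $\theta$ as in Theorem 2.2, and choose $j$ with $\rho_j\ne\theta$. Part 3 of Theorem 2.1 gives $\mathbb P(Z_j>0)\ge s$. We claim that $B$ can halve $Z_j$ without losing any of its wins, and that for some $k$ the event
$$G=\{Z_j>0,\ Z_k\le X_k\}$$
has positive probability.

- If $\rho_j<\theta$, then $B$ almost surely loses battlefield $j$. Take $k=j$.
- If $\rho_j>\theta$, then (8) gives $p_j=w_j$, so $X_j=0$ almost surely. The unconditional outcome lies in $\mathcal W$, so $B$ wins some battlefield $k$ with probability at most $L(\gamma)<s$. For this $k$, $\mathbb P(G)>0$.

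Now let $B$ remove $Z_j/2$ from battlefield $j$ and add $\xi Z_j/2$ to battlefield $k$, where $\xi$ is an independent exponential variable of mean one. Its expected expenditure, given its signal, is unchanged. It keeps all its wins, and on $G$ it gains battlefield $k$ with positive probability. This contradicts equilibrium. ∎

### D. Discussion and an example

*A stronger player extracts all the surplus.* Player $A$ can secure $1-L(\gamma)$ by using its equilibrium strategy from the game in which both valuations equal $a$. For $\gamma\ge1$, the set $\mathcal W$ consists of *all* outcomes that leave $A$ at least this much. Even a binding take-it-or-leave-it division of the battlefields could not give $B$ more than $V$.

*Revealing the draw does not help.* Suppose $B$ commits to a joint law of $Z$ and a signal, and $A$ best responds after seeing the signal. Conditional on the signal, $B$ receives at most $V(\gamma')$, where $\gamma'$ is its conditional expected expenditure. Formula (2) shows that $V$ is concave and nondecreasing in the budget, so $B$ receives at most $V(\gamma)$ overall. Moreover, by part 3 of Theorem 2.1, no optimal announcement is deterministic on any battlefield.

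*The gain is unbounded.* The following games belong to the two-battlefield family of [1].

**Proposition 2.1.** *Let $\gamma<3/4$, $\alpha=\gamma^2/(1+\gamma^2)$, $a=(\alpha,1-\alpha)$ and $b=(1-\alpha,\alpha)$. Then $V=1/(1+\gamma^2)$, while every Nash equilibrium of the nominal game gives $B$ exactly $\gamma/2$.*

*Proof.* The pair $p=(1,\gamma)$, $w=(1,0)$ is a plan, so $V\ge1-\alpha$. Taking $\theta=1$ in (2) gives $V\le(1-\alpha)\big(L(1/\gamma)+L(\gamma)\big)=1-\alpha$.

In Fact 2.1 we have $t_2<t_1$, and $a$ is proportional to $(\gamma^2,1)$. If $t_2\ge1$, then (3) forces $\gamma\ge1$. If $t_2<1\le t_1$, then (3) gives $\gamma^2+t_2^2\le\gamma^3+\gamma t_2$. This is impossible, because $\gamma^2+t_2^2-\gamma t_2\ge3\gamma^2/4>\gamma^3$. So both $t_j<1$, and $B$ receives $\gamma/2$. ∎

As $\gamma\to0$, the equilibrium payoff tends to $0$ while $V$ tends to $1$.

For $\gamma=1/3$, the optimal announcement is $M(1,\frac13)$ on battlefield 1 and $M(\frac13,1)$ on battlefield 2. Player $A$ earns $0.3$ per unit of resource on either battlefield, so it is willing to put its whole budget on the second. Player $B$ then receives $9/10$ instead of $1/6$.

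The single-battlefield pre-commitments of [1] do not help in these games. If $B$ places $y\le\gamma$ on battlefield $j$, then matching beats withdrawing by
$$a_j-(1-a_j)\frac{y(\gamma-y)}{2(1-y)}\ \ge\ a_j-(1-a_j)\frac{\gamma^2}{2}\ >\ 0 .$$
So $A$ matches, and $B$ receives less than $\gamma/2$.

## III. Pre-commitments of budgets and ceilings

An announcement asks $B$ to honor a lottery that it would prefer to abandon. In this section $B$ commits only to two numbers per battlefield, and its randomization must be an equilibrium choice.

We first need a description of the game that follows the posting. Lotto games with caps were studied by Hart [17]. We prove the version we need in the Appendix.

**Lemma 3.1.** *Let $0<2z\le\ell$ and $x\in[0,\ell]$. Put*
$$h=\min\{\ell,\max\{2x,2z\}\},\qquad g(x)=\frac{2z}{h}\Big(1-\frac xh\Big).$$

1. *The law $M(2z/h,h)$ wins with probability at least $\frac{2z}{h}(1-x'/h)$ against any allocation of $A$ with mean $x'$.*
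2. *Player $A$ has a random allocation with mean $x$ against which every $Z\le\ell$ with $\mathbb EZ\le z$ wins with probability at most $g(x)$.*
3. *If a posting has $2z_j\le\ell_j$ for all $j$, then the resulting game has a Nash equilibrium.*

Call a plan *simple* if, for each $j$, either $p_j=1$ or $w_j\le p_j/2$. The next lemma implements simple plans. The idea is to design the posting as though the valuations of $A$ were tilted slightly toward those of $B$. This resolves every indifference of $A$ in favor of $B$.

**Lemma 3.2.** *If $(p,w)$ is a simple plan and $w\ne0$, then $V^\circ\ge b\cdot w$.*

*Proof.* Fix $\delta\in(0,1)$ and put $u=(1-\delta)w$. The pair $(p,u)$ satisfies (4) strictly. It is therefore also a plan for the valuations $\tilde a=(1-\varepsilon)a+\varepsilon b$, for some small $\varepsilon>0$. Compute $\lambda,\ell_j,x_j$ from (5) using $\tilde a$ and $(p,u)$.

Post the budgets $z_j=p_j\ell_j/2$ and the ceilings $\ell_j$. By (4), $\sum_j z_j\le\gamma$. By Lemma 3.1, an equilibrium exists.

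For each $j$, simplicity gives $2z_j=\ell_j$ or $2x_j\ge\ell_j$. In the notation of Lemma 3.1, we thus have $h_j=\ell_j$ and $g_j(x_j)=p_j(1-x_j/\ell_j)=u_j$.

Consider any equilibrium $(X,Z)$, with outcome $w'$. Player $A$ could use the allocations in part 2 of Lemma 3.1, so
$$a\cdot w'\le a\cdot u .$$
Player $B$ could switch to $M(p_j,\ell_j)$ on battlefield $j$ alone, so $w_j'\ge p_j-\lambda\,\mathbb EX_j/\tilde a_j$. Multiplying by $\tilde a_j$ and summing gives
$$\tilde a\cdot w'\ge\tilde a\cdot p-\lambda=\tilde a\cdot u .$$
Since $\varepsilon b=\tilde a-(1-\varepsilon)a$, the two inequalities imply $b\cdot w'\ge b\cdot u$. Let $\delta\to0$. ∎

**Theorem 3.1.** *In every General Lotto game, $V/2\le V^\circ\le V$. If $\gamma\ge1$, then $V^\circ=V$. If $a\ne b$, then $V^\circ$ strictly exceeds the payoff to $B$ in every Nash equilibrium of the nominal game.*

*Proof.* In any equilibrium after a posting, $A$ best responds to a strategy of $B$. The outcome is therefore inducible, so $V^\circ\le V$.

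Let $(p,w)$ be the canonical plan of an optimal outcome. Then $(p,w/2)$ is a simple plan, so $V^\circ\ge V/2$. If $\gamma\ge1$, then all $p_j=1$, so $(p,w)$ is itself simple and $V^\circ=V$.

Now let $a\ne b$, and take a nominal equilibrium as in Fact 2.1. Put $p_i=\min\{t_i,1\}$ and $w_i=L(t_i)$. Then $p_i-w_i=\frac12\min\{t_i,1/t_i\}$, so (3) is (4) with equality. Thus $(p,w)$ is a simple plan with $0<w_i<p_i$ for all $i$. By Lemma 3.2, it suffices to find a better simple plan. Let $j$ maximize $\rho_i$ and let $k$ minimize it, so that $\rho_j>\rho_k$.

If $t_j\ge1$, raise $w_j$ by $\delta/a_j$ and lower $w_k$ by $\delta/a_k$. For small $\delta>0$ the result is a simple plan, and the payoff rises by $\delta(\rho_j-\rho_k)$.

If $t_j<1$, then (3) says that $\gamma$ is the average of the $t_i$ with weights $a_it_i$. Hence $t_k<\gamma<t_j<1$. Raising $p_k$ from $t_k$ to $\gamma$ keeps the plan simple and makes (4) strict. We can then raise $w_j$ and $p_j=2w_j$ slightly, which increases the payoff. ∎

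The plan in Proposition 2.1 is simple, so $V^\circ=V$ in those games. The unbounded gain is therefore available through deterministic pre-commitments as well.

## IV. Announcements in Colonel Blotto games

### A. Primer on joint mixability

Laws $\mu_1,\dots,\mu_n$ on $\mathbb R$ are *jointly mixable* if some random vector with these marginals has an almost surely constant sum.

**Fact 4.1** ([15]; see [14, Proposition 4]). *If $\max_j\ell_j\le\frac12\sum_j p_j\ell_j$, then the laws $M(p_j,\ell_j)$ are jointly mixable.*

We need a version in which the point masses may lie anywhere in the intervals. It is related to a result of Puccetti, Wang and Wang [18] for identical laws with densities bounded below. The proof is in the Appendix.

**Lemma 4.1.** *Let $0<\ell_j\le T$, $x_j\in[0,\ell_j]$ and $q_j\in[0,1]$, with $\sum_j q_j\ell_j\ge6T$. Then the laws*
$$(1-q_j)\,\delta_{x_j}+q_j\,\mathrm{Unif}[0,\ell_j]$$
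*are jointly mixable.*

### B. Inducible outcomes under hard budgets

Under a hard budget, the best response of $A$ solves a nonconvex problem, and the multiplier used in Theorem 2.1 need not exist. We replace it with an explicit deviation that respects the budget on every draw.

**Theorem 4.1.** *Suppose that either $\gamma<1$ and $\max_j a_j\le\gamma^2/6$, or $\gamma\ge1$ and $\max_j a_j\le1/(2\gamma)$. Then the inducible outcomes of the Colonel Blotto game form the set $\mathcal W$, and part 2 of Theorem 2.1 continues to hold. In particular, the optimal payoff is given by (2), and the optimal outcomes are those of Theorem 2.2.*

*Proof.* *Every point of $\mathcal W$ is inducible.* Take the canonical plan of $w\in\mathcal W$. Under either hypothesis,
$$2a_jp_j\le s^2\le\sum_i a_ip_i^2 .$$
After division by $2\lambda$, this is the condition of Fact 4.1. So the marginals $M(p_j,\ell_j)$ can be coupled to have a constant sum, which is at most $\gamma$.

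The response $x$ is a feasible Blotto allocation. It is optimal among all Lotto strategies, hence among Blotto strategies. The laws (6) are stochastically smaller than $M(p_j,\ell_j)$, so they can be coupled below this strategy, coordinate by coordinate. This gives part 2.

*The converse for $\gamma\ge1$.* By Fact 4.1, player $A$ has a Blotto strategy with marginals $M(1/\gamma,2\gamma a_j)$. Its loss against any announcement is at most
$$\sum_j a_j\Big(1-\frac1\gamma+\frac{\mathbb EZ_j}{2\gamma^2a_j}\Big)\le L(\gamma).$$
A best response does at least as well, so its outcome lies in $\mathcal W$.

*The converse for $\gamma<1$.* A best response is a mixture of pure best responses, and $\mathcal W$ is closed and convex. It therefore suffices to consider a pure best response $x$, with outcome $w$. Define
$$p_j=\max\{w_j,\gamma\},\qquad\lambda=\frac1{2\gamma}\sum_j a_jp_j^2\ge\frac\gamma2,\qquad\kappa_j=\frac{a_j}{\lambda}\le\frac\gamma3 ,$$
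$$q_j=\max\big\{p_j,\ \min\{1,x_j/\kappa_j\}\big\},\qquad\ell_j=\kappa_jq_j .$$
Consider the deviation that, on battlefield $j$, keeps $x_j$ with probability $1-q_j$ and otherwise draws uniformly from $[0,\ell_j]$.

We first check that these marginals can be coupled to have a constant sum. If $q_j<1$, then $x_j\le\ell_j$. If $q_j=1$, the point mass is absent. Also $\ell_j\le\gamma/3$ and
$$\sum_j q_j\ell_j\ge\sum_j\kappa_jp_j^2=2\gamma .$$
Lemma 4.1 applies with $T=\gamma/3$.

We next check that the constant is at most one. The mean on battlefield $j$ is $m_j(q_j)$, where $m_j(q)=(1-q)x_j+\kappa_jq^2/2$. This function is nonincreasing on $[0,x_j/\kappa_j]$. Either $q_j=p_j$ or $p_j<q_j\le x_j/\kappa_j$, so $m_j(q_j)\le m_j(p_j)$. Hence
$$\sum_j m_j(q_j)\le(1-\gamma)\sum_j x_j+\frac12\sum_j\kappa_jp_j^2\le(1-\gamma)+\gamma=1 .$$
The deviation is thus a Blotto strategy.

Player $B$ beats a uniform draw from $[0,\ell_j]$ with probability at most $\mathbb EZ_j/\ell_j$. Since $x$ is a best response,
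$$\sum_j a_jw_j\le\sum_j a_j\Big[(1-q_j)w_j+q_j\frac{\mathbb EZ_j}{\ell_j}\Big].$$
Using $q_j\ge p_j$ and $a_jq_j/\ell_j=\lambda$, we obtain
$$\sum_j a_jp_jw_j\le\sum_j a_jq_jw_j\le\lambda\gamma=\frac12\sum_j a_jp_j^2 .$$
Finally, $(p_j-\gamma)(p_j-w_j)=0$ implies $2p_jw_j-p_j^2=p_j^2-2\gamma(p_j-w_j)$. The last display is therefore inequality (4), and $w\in\mathcal W$. ∎

Theorem 4.1 places no restriction on the positive valuations $b_j$. For $\gamma\ge1$, its hypothesis is the one under which the symmetric Lotto equilibrium extends to the Blotto game [14, Corollary 6]. For $\gamma<1$, the hypothesis is sharp up to a constant factor, as the next result shows. Its proof is in the Appendix.

**Proposition 4.1.** *If $\max_j a_j>6400\gamma^2$, then some outcome in $\mathcal W$ is not inducible in the Colonel Blotto game.*

## V. Conclusion

In General Lotto games, committing to a strategy is strictly better than every equilibrium exactly when the players disagree about the relative values of the battlefields. The optimal announcement deters the opponent from some battlefields by offering it decoys on others. Deterministic budgets and ceilings recover the full optimal payoff for a stronger player, and at least half of it for a weaker one. With sufficiently small battlefields, the optimal announcement is also optimal under hard budgets.

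We have not determined the optimal commitment in Colonel Blotto games with large battlefields, nor the best constant in Theorem 4.1. The case in which the opponent's valuations are private is also left open.

## Appendix

*Proof of Lemma 3.1.* Part 1 holds because the survival function of $M(2z/h,h)$ is at least $\frac{2z}{h}(1-t/h)$ for all $t\ge0$.

For part 2, suppose first that $x<h/2$, which forces $h=2z$. Let $A$ play $M(2x/h,h)$. Then $B$ wins with probability at most
$$1-\frac{2x}h+\frac{2x}h\cdot\frac zh=g(x).$$
If $x\ge h/2$, let $A$ draw uniformly from $[0,h]$ with probability $2-2x/h$, and play $h$ otherwise. The mean is $x$. The point mass is present only when $x>h/2$. In that case $h=\ell$, so $B$ cannot beat it. Hence $B$ wins with probability at most $(2-2x/h)z/h=g(x)$.

For part 3, note that $g$ equals $1-x/(2z)$ on $[0,z]$, equals $z/(2x)$ on $[z,\ell/2]$, and equals $(2z/\ell)(1-x/\ell)$ on $[\ell/2,\ell]$. It is continuously differentiable, with $g'(x)=-2z/h^2$. Its tangent line at $x$ is therefore the bound in part 1.

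Let $x$ minimize $\sum_j a_jg_j(x_j)$ over the polytope
$$P=\Big\{x:\ 0\le x_j\le\ell_j,\ \sum_j x_j\le1\Big\}.$$
On each battlefield, let the players use the laws from parts 1 and 2 at $x_j$. The outcome is $g_j(x_j)$, and by part 2 player $B$ cannot improve on any battlefield.

Any deviation of $A$ can be truncated at the ceilings without changing its outcome. Its mean vector then lies in $P$. By part 1, its loss is at least the linearization of $\sum_j a_jg_j$ at $x$, evaluated at that mean vector. By first-order optimality of $x$, this is at least $\sum_j a_jg_j(x_j)$. So the profile is an equilibrium. ∎

*Proof of Lemma 4.1.* Step 1 adapts the rounding argument of [14]. Step 3 joins groups through auxiliary uniform variables, as in [16], and uses the two-point sums of uniform variables studied in [19].

*Step 1: rounding.* Consider the polytope of all $q'\in[0,1]^n$ with
$$\sum_j q_j'\ell_j=\sum_j q_j\ell_j,\qquad\sum_j q_j'\Big(\frac{\ell_j}2-x_j\Big)=\sum_j q_j\Big(\frac{\ell_j}2-x_j\Big).$$
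The marginals are affine in $q'$, and the sum of their means is constant on this polytope. Since $q$ is a convex combination of vertices, it suffices to treat a vertex.

A vertex has at most two coordinates in $(0,1)$. So the set $I$ of coordinates equal to one satisfies $\sum_{j\in I}\ell_j\ge4T$, and the variables in $I$ are uniform.

*Step 2: reduction to two-point laws.* The variables outside $I$ are constant, with at most two exceptions. Couple the exceptions countermonotonically. Their increments then have opposite signs, so the sum $Y$ of all variables outside $I$ lies in an interval of length $T$.

Let $\mathcal S$ be the set of laws that the centered sum of the variables in $I$ can have, over all couplings. It suffices to show that $\mathcal S$ contains the law of $\mathbb EY-Y$. We can then join the two families so that their centered sums cancel.

The set of couplings is convex and weakly compact, so $\mathcal S$ is convex and weakly closed. It contains $\delta_0$ by Fact 4.1. A centered law on an interval of length $T$ is a weak limit of finitely supported centered laws on that interval. Each of these is a mixture of $\delta_0$ and centered two-point laws. It therefore suffices to produce, for each $d\in(0,T]$ and $t\in(0,1)$, the law that equals $d(t-1)$ with probability $t$ and $dt$ with probability $1-t$.

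*Step 3: producing a two-point law.* Let $m=\lfloor T/d\rfloor$ and $h=md$, so that $T/2\le h\le T$. Split $I$ into two groups, each of total length at least $3T/2$. To do so, fill the first group until its length reaches $3T/2$; that length is then below $5T/2$.

Apply Fact 4.1 to either group together with one extra uniform variable on $[0,h]$. The condition holds because $T\le\frac12(3T/2+h)$. So the centered sum of each group can be made uniform on $[-h/2,h/2]$. The two group sums can then be coupled with each other in any way we choose.

Let $K$ be uniform on $\{0,\dots,m-1\}$, and let $\xi$ be an independent uniform variable on $[0,1)$. Write $\{\cdot\}$ for the fractional part, and put
$$H_1=d(K+\xi),\qquad H_2=d\big(m-1-K+\{t-\xi\}\big).$$
Both variables are uniform on $[0,h]$. The quantity $H_1+H_2-h$ equals $d(t-1)$ when $\xi\le t$, and $dt$ otherwise. Take $H_1-h/2$ and $H_2-h/2$ as the two centered group sums. ∎

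*Proof of Proposition 4.1.* Choose $i$ with $a_i>6400\gamma^2$. This forces $\gamma<1/80$.

We first show that every inducible Blotto outcome satisfies
$$a_iw_i\le40\gamma^2.\tag{9}$$
It suffices to consider a pure best response $x$. Since $Z_j\le\gamma$ almost surely, we may truncate so that $x_j\le\gamma$ for all $j$, without changing the outcome. If $\sum_j x_j\le1-\gamma$, then $A$ can afford to raise $x_i$ to $\gamma$, so $w_i=0$.

Otherwise, the battlefields $j\ne i$ with $x_j\ge a_j/2$ carry at least $1/2-2\gamma$ of the allocation $x$. Form disjoint groups of them greedily, each carrying between $2\gamma$ and $3\gamma$. This gives at least
$$\frac{1/2-4\gamma}{3\gamma}\ge\frac1{10\gamma}$$
groups. Some group $J$ therefore has $\sum_{j\in J}\mathbb EZ_j\le10\gamma^2$.

Halving $x_j$ on $J$ frees at least $\gamma$, which is enough to win battlefield $i$ surely. By Markov's inequality, the halving increases the loss of $A$ by at most
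$$\sum_{j\in J}a_j\,\mathbb P(Z_j>x_j/2)\le\sum_{j\in J}\frac{2a_j\,\mathbb EZ_j}{x_j}\le40\gamma^2 .$$
Since $x$ is a best response, (9) follows.

Now let $w_i=\gamma/(2\sqrt{a_i})<1$ and $w_j=0$ for $j\ne i$. If $a_i\ge1/4$, then $w_i\le\gamma$ and $C(w)=\gamma\sqrt{a_i}/2\le\gamma/2$. If $a_i<1/4$, then $C(w)=a_i(w_i^2+\gamma^2)/(2\gamma)\le\gamma/4$. In both cases $w\in\mathcal W$. However, $a_iw_i=\gamma\sqrt{a_i}/2>40\gamma^2$, so $w$ violates (9). ∎
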